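# Sharp convergence bounds for the lopsided PMHSS iteration method with fixed and random parameters

Claude

*Autonomous unpublished manuscript*

**Abstract** The lopsided PMHSS (LPMHSS) method solves $(W+iT)x=b$, where $W$ is symmetric positive definite and $T\ne0$ is symmetric positive semidefinite. It uses a parameter $\alpha>0$ and a symmetric positive definite matrix $V$. We replace the convergence bound of Li, Yang and Wu by the best possible bound in terms of their two extreme eigenvalues and $\nu=\rho(W^{-1}T)$. For every $V$, the method converges for all $\alpha$ if and only if $\nu\le1$. We then draw $\alpha$ independently at each step from an explicit distribution. Let $\kappa=\lambda_{\max}(V^{-1}T)/(\nu\lambda_{\min}(V^{-1}W))$. For fixed $\nu>1$, the worst-case number of steps per digit has order $\kappa^2$ in the original bound and $\kappa$ for the best fixed parameter. With random parameters it has order $\kappa^{(\nu^2-1)/(\nu^2+1)}$ in mean square. No commutativity is assumed. Among independent, identically distributed parameters, we determine the optimal worst-case mean-square rate up to absolute constants for all $\nu$ and $\kappa$. When $\kappa=1$, as for $V=W$, the original bound is exact.

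**Keywords** Complex symmetric linear system · Lopsided PMHSS iteration · Spectral radius · Numerical range · Random parameters · Convergence analysis

**Mathematics Subject Classifications** 65F10 · 65F50 · 15A60

## 1 Introduction

This paper concerns the complex symmetric linear system

$$Ax=b,\qquad A=W+iT\in\mathbb C^{n\times n},\tag{1}$$

in which $W$ is real symmetric positive definite and $T\neq0$ is real symmetric positive semidefinite. Damped vibration problems and Helmholtz equations lead to such systems.

The Hermitian and skew-Hermitian splitting (HSS) iteration [4] requires a complex shifted solve when applied to (1). Bai, Benzi and Chen avoided this solve with the modified HSS (MHSS) method [2] and its preconditioned form PMHSS [3]. Li, Yang and Wu [9] removed the shift from the first half-step and obtained the following scheme.

**Algorithm 1** (The LPMHSS iteration method) Choose $\alpha>0$, a real symmetric positive definite $V$, and $x^{(0)}\in\mathbb C^n$. For $k=0,1,\dots$, solve

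$$\begin{cases}Wx^{(k+\frac12)}=-iTx^{(k)}+b,\\ (\alpha V+T)x^{(k+1)}=(\alpha V+iW)x^{(k+\frac12)}-ib.\end{cases}\tag{2}$$

Its iteration matrix is $M(V;\alpha)=-i(\alpha V+T)^{-1}(\alpha V+iW)W^{-1}T$. Write $\lambda_{\min}$ for the least eigenvalue of $V^{-1}W$ and $\mu_{\max}$ for the greatest eigenvalue of $V^{-1}T$. The main theorem of [9] states that

$$\rho(M(V;\alpha))\le\sigma(\alpha)=\frac{\sqrt{\alpha^2+\lambda_{\min}^2}}{\lambda_{\min}}\cdot\frac{\mu_{\max}}{\alpha+\mu_{\max}}.\tag{3}$$

It follows that the method converges for all $\alpha$ if $\mu_{\max}\le\lambda_{\min}$, and otherwise for $\alpha<2\mu_{\max}\lambda_{\min}^2/(\mu_{\max}^2-\lambda_{\min}^2)$.

Related variants of the iteration appear in [7, 10, 14]. The closest recent analysis is that of Zhang and Wang [15], who exchange the roles of $W$ and $T$ and allow an indefinite matrix. They find the spectral radius exactly for $V=W$ and $V=T$, where the problem diagonalizes. For general $V$, their bound is again of the form (3).

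In this work, $V$ is arbitrary. We use the quantities

$$\nu=\rho(W^{-1}T),\qquad m=\nu\lambda_{\min},\qquad \kappa=\frac{\mu_{\max}}{m}\ge1,\qquad\gamma_\nu=\frac{\nu^2-1}{\nu^2+1}.$$

We first find the exact worst-case spectral radius for given $\lambda_{\min}$, $\mu_{\max}$ and $\nu$. We then show that every fixed parameter can be beaten in the worst case, for $\nu\ge1$ and large $\kappa$, by the following method.

**Algorithm 2** (The randomized LPMHSS iteration method) Choose $\gamma\in(0,1)$ with $\gamma\ge\gamma_\nu$, and put

$$\theta=1-\gamma,\qquad a=\frac\theta4,\qquad\varepsilon=\frac\theta{32},\qquad p(t)=\Big(\frac at\Big)^{\gamma}+\Big(\frac at\Big)^{2\gamma}.$$

Draw independent numbers $t_0,t_1,\ldots\in[a,\kappa]$ with

$$\Pr(t_k>t)=F(t):=\varepsilon\,[p(t)-p(\kappa)],\qquad a\le t\le\kappa,\tag{4}$$

so that $t_k=a$ with probability $1-F(a)$. Perform step $k$ of (2) with $\alpha=mt_k$.

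If the squared error decays asymptotically by a factor $r<1$ per step, we call $1/(1-r)$ the *cost*. It measures the number of steps per digit. For random parameters we use the expected squared error. For fixed $\nu$ and $\kappa\to\infty$, the worst-case costs have the following orders.

| | $\nu<1$ | $\nu=1$ | $\nu>1$ |
|---|---|---|---|
| Minimum of the bound (3) | $\kappa^2$ | $\kappa^2$ | $\kappa^2$ |
| Best fixed parameter (Corollary 1) | $1$ | $\kappa^{1/2}$ | $\kappa$ |
| Best i.i.d. parameters (Theorem 3) | $1$ | $\ln\kappa$ | $\kappa^{\gamma_\nu}$ |

These results concern the iteration (2) with a prescribed $V$, such as $V=I$. Methods that solve with combinations of $W$ and $T$, such as PMHSS with $V=W$ [3] and preconditioned GSOR [8], have uniformly bounded cost. We do not claim to improve on them.

Several of our tools have precedents. Rosales et al. [12] use numerical ranges to treat noncommuting implicit-explicit schemes, as we do for fixed $\alpha$. Variable shifts are classical in alternating direction methods, where the classical analysis assumes commutativity [5]. Altschuler and Parrilo [1] accelerate gradient descent with independent random steps, and Wu et al. [13] use power-law steps for the extragradient method. The first term of our Lyapunov matrix, the inverse of the mean step, is modelled on the weighted norms of random block-coordinate methods [6].

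Section 2 treats fixed parameters, and Section 3 treats Algorithm 2. Section 4 proves lower bounds and compares the parameter strategies. Section 5 evaluates the bounds on a model problem, and Section 6 concludes.

## 2 Convergence analysis of the LPMHSS iteration method

We write $\preceq$ for the Loewner order and $\|y\|_H=(y^*Hy)^{1/2}$ for $H\succeq0$. Set

$$\widetilde W=V^{-\frac12}WV^{-\frac12},\qquad X=V^{-\frac12}TV^{-\frac12},\qquad S=X^{\frac12}\widetilde W^{-1}X^{\frac12}.$$

The symmetric matrix $S$ has the same eigenvalues as $W^{-1}T$. Hence $\|S\|_2=\nu$ and

$$0\preceq X\preceq\mu_{\max}I,\qquad0\preceq S\preceq\nu I,\qquad S\preceq X/\lambda_{\min}.\tag{5}$$

In particular, $\kappa\ge1$.

Let $e^{(k)}=x^{(k)}-A^{-1}b$ and $z^{(k)}=X^{1/2}V^{1/2}e^{(k)}$, so that $\|z^{(k)}\|_2=\|e^{(k)}\|_T$. Equation (2) gives

$$V^{\frac12}e^{(k+1)}=Y_\alpha z^{(k)},\qquad Y_\alpha=(\alpha I+X)^{-1}(I-i\alpha\widetilde W^{-1})X^{\frac12}.\tag{6}$$

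Therefore $z^{(k+1)}=Z_\alpha z^{(k)}$, where

$$Z_\alpha=X^{\frac12}Y_\alpha=(\alpha I+X)^{-1}(X-i\alpha S)=I-\alpha(\alpha I+X)^{-1}(I+iS).\tag{7}$$

Since $M(V;\alpha)$ is similar to $Y_\alpha X^{1/2}$, it has the same eigenvalues as $Z_\alpha$. The matrices $Y_\alpha$ are uniformly bounded when $\alpha$ stays away from zero. Thus $z^{(k)}$ controls the full error even if $T$ is singular.

Define

$$f(t)=\frac{\sqrt{1+\nu^2t^2}}{1+t}.$$

Our lower bounds use the triples

$$V=I,\qquad T=m\operatorname{diag}(\xi_1,\dots,\xi_n),\qquad W=T/\nu,\qquad1=\xi_1\le\dots\le\xi_n=\kappa.\tag{8}$$

They have the prescribed values of $\lambda_{\min}$, $\mu_{\max}$ and $\nu$. For them, $Z_\alpha$ is diagonal with entries of modulus $f(\alpha/(m\xi_j))$.

**Theorem 1** *Let $W$ and $V$ be real symmetric positive definite, let $T\ne0$ be real symmetric positive semidefinite, and let $\alpha>0$. Then $\rho(M(V;\alpha))\le\tau(\alpha)$, where*

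$$\tau(\alpha)=\max\left\{\frac{\sqrt{m^2+\nu^2\alpha^2}}{\alpha+m},\ \frac{\sqrt{\mu_{\max}^2+\nu^2\alpha^2}}{\alpha+\mu_{\max}}\right\}.\tag{9}$$

*With $T_\alpha=\alpha T+TV^{-1}T$, the errors satisfy $\|e^{(k)}\|_{T_\alpha}\le2\tau(\alpha)^k\|e^{(0)}\|_{T_\alpha}$. In addition:*

*(i) For each triple $(W,T,V)$, the method converges for all $\alpha>0$ if and only if $\nu\le1$, that is, $T\preceq W$.*

*(ii) If $\nu>1$, then $\tau(\alpha)<1$ if and only if $\alpha<2\nu\lambda_{\min}/(\nu^2-1)$.*

*(iii) If $\kappa>1$, then $\tau(\alpha)<\sigma(\alpha)$ for all $\alpha$. If $\kappa=1$, then $\rho(M(V;\alpha))=\tau(\alpha)=\sigma(\alpha)$.*

*(iv) For all positive $\lambda_{\min},\mu_{\max},\nu$ with $\nu\lambda_{\min}\le\mu_{\max}$, some triple with these data has $\rho(M(V;\alpha))=\tau(\alpha)$ for all $\alpha$.*

*Proof* Put $D=\alpha I+X$ and $\widehat Z=D^{1/2}Z_\alpha D^{-1/2}=D^{-1/2}(X-i\alpha S)D^{-1/2}$. Every point of the numerical range of $\widehat Z$ has the form

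$$\zeta=\frac{\xi-i\alpha s}{\alpha+\xi},\qquad\xi=y^*Xy,\quad s=y^*Sy,\quad\|y\|_2=1.$$

By (5), $0\le\xi\le\mu_{\max}$ and $|s|\le\min\{\nu,\xi/\lambda_{\min}\}$. If $\xi\le m$, then

$$|\zeta|\le\frac{\xi}{\alpha+\xi}\sqrt{1+\frac{\alpha^2}{\lambda_{\min}^2}}\le\frac{m}{\alpha+m}\sqrt{1+\frac{\alpha^2}{\lambda_{\min}^2}}=f(\alpha/m).\tag{10}$$

If $m\le\xi\le\mu_{\max}$, then $|\zeta|\le f(\alpha/\xi)$. The derivative $f'(t)$ has the sign of $\nu^2t-1$, so the maximum of $f$ over an interval is attained at an endpoint. In both cases,

$$|\zeta|\le\max\{f(\alpha/m),f(\alpha/\mu_{\max})\}=\tau(\alpha).$$

Thus the numerical radius $w(\widehat Z)$, and with it the spectral radius, is at most $\tau(\alpha)$.

Berger's inequality $w(C^k)\le w(C)^k$ holds for every square matrix $C$; see [11]. Together with $\|C\|_2\le2w(C)$, it gives $\|\widehat Z^k\|_2\le2\tau(\alpha)^k$. The error bound follows because $\|z^{(k)}\|_D=\|e^{(k)}\|_{T_\alpha}$.

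We have $f(t)<1$ exactly when $(\nu^2-1)t<2$. This proves (ii) and the sufficiency in (i). If $\nu>1$, then $Z_\alpha\to-iS$ as $\alpha\to\infty$. Hence $\rho(Z_\alpha)\to\nu>1$, which proves the necessity.

For (iii), write $\sigma(\alpha)=\sqrt{\mu_{\max}^2+\kappa^2\nu^2\alpha^2}/(\alpha+\mu_{\max})$. If $\kappa>1$, this exceeds the second entry in (9). It exceeds the first by (10), since $m<\mu_{\max}$. If $\kappa=1$, take a unit vector $y$ with $Sy=\nu y$. Then (5) gives $y^*Xy\ge m=\mu_{\max}$, so $Xy=\mu_{\max}y$. Thus $y$ is an eigenvector of $Z_\alpha$ whose eigenvalue has modulus $\tau(\alpha)=\sigma(\alpha)$.

Finally, (iv) follows from (8). □

By (iv), minimizing $\tau$ gives the best fixed parameter in the worst case.

**Corollary 1** *Under the assumptions of Theorem 1, put*

$$\chi=\frac{(1+\kappa)^2}{4\kappa},\qquad u=\frac12\Big[\chi(\nu^2-1)+\sqrt{\chi^2(\nu^2-1)^2+4\chi\nu^2}\Big].$$

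*The unique minimizer of $\tau$ and its cost are*

$$\alpha_*=\frac{m+\mu_{\max}}{2u},\qquad\frac1{1-\tau(\alpha_*)^2}=1+u.$$

*Proof* With $q=\alpha/(\alpha+\xi)$ we have

$$f(\alpha/\xi)^2=1-2q+(1+\nu^2)q^2.\tag{11}$$

This parabola has its vertex at $q=1/(1+\nu^2)$. The values $q_0\ge q_1$ belonging to $\xi=m$ and $\xi=\mu_{\max}$ increase from $0$ to $1$ with $\alpha$. The one farther from the vertex determines $\tau$. Hence $\tau$ decreases strictly until $q_0+q_1=2/(1+\nu^2)$ and increases strictly afterwards. At that point,

$$1-\tau^2=(1+\nu^2)q_0q_1=\frac2{q_0^{-1}+q_1^{-1}}=\frac1{1+u},\qquad u:=\frac{m+\mu_{\max}}{2\alpha}.$$

Since $(q_0q_1)^{-1}=1+2u+u^2/\chi$, we obtain $u^2=\chi[(\nu^2-1)u+\nu^2]$. Its positive root is the stated $u$. □

**Remark 1** The minimum of (3) corresponds to the cost $1+\nu^2\kappa^2$ [9, Corollary 1]. For $\nu<1$ we have instead $\tau(\alpha_*)\le\lim_{\alpha\to\infty}\tau(\alpha)=\nu$, whatever $V$ is. For $\nu=1$ we have $u=\sqrt\chi$. For $\nu>1$ we have $u\sim(\nu^2-1)\kappa/4$ as $\kappa\to\infty$.

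**Remark 2** Suppose that $T$ is positive definite and $W$ is only symmetric and nonsingular. Let $\lambda_{\min}$ denote the least modulus of an eigenvalue of $V^{-1}W$. The inequality $|s|\le\min\{\nu,\xi/\lambda_{\min}\}$ still holds, and so does (9). After $W$ and $T$ are exchanged, the complex conjugate of $M(V;\alpha)$ has the spectrum of the iteration matrix in [15]. Thus (9) also strictly improves [15, Theorem 3.1] whenever the corresponding $\kappa$ exceeds $1$.

## 3 Convergence analysis of the randomized LPMHSS iteration method

Spectral radii do not control products of the noncommuting matrices $Z_\alpha$. We construct instead a quadratic form that contracts in expectation at every step.

**Theorem 2** *Let $W$, $T$, $V$ be as in Theorem 1, and let $\gamma\in(0,1)$ satisfy $\gamma\ge\gamma_\nu$. For every initial guess, Algorithm 2 satisfies*

$$\mathbb E\|e^{(k)}\|_T^2\le\frac{8\kappa}{1-\gamma}\,(1-\delta)^k\,\|e^{(0)}\|_T^2,\qquad\delta=\frac{\gamma(1-\gamma)}{256\,\kappa^{\gamma}}.\tag{12}$$

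*The iterates converge to the solution of (1) in mean square and almost surely.*

*Proof* Replace $V$ by $mV$. This leaves $S$ and $z^{(k)}$ unchanged and makes $t_k$ the parameter of step $k$. Define $\bar\nu>0$ by $\theta(1+\bar\nu^2)=2$. Since $\gamma\ge\gamma_\nu$, we have $\bar\nu\ge\nu$, and (5) yields

$$0\preceq X\preceq\kappa I,\qquad0\preceq S\preceq\bar\nu I,\qquad S\preceq\bar\nu X.$$

For $0\le\xi\le\kappa$ and $t$ distributed as in (4), let

$$q_t=\frac t{t+\xi},\qquad g(\xi)=\mathbb E\,q_t,\qquad g_2(\xi)=\mathbb E\,q_t^2,\qquad\ell=\theta g-g_2.$$

Put $c=4\gamma/\theta$ and $d=\gamma\varepsilon(a/\kappa)^\gamma$, so that $d\le\gamma\theta/32$.

*Step 1: scalar inequalities.* We claim that

$$(1+\bar\nu^2\xi^2)\,g\le1\qquad(0\le\xi\le1),\tag{13}$$

$$2\theta g\ge d,\qquad\ell+cg(2g^2-g_2)\ge\tfrac12(\gamma g^2+d)\qquad(0\le\xi\le\kappa).\tag{14}$$

Write $q=q_a$. The measure $dq_t=q_t(1-q_t)\,dt/t$ on $[a,\kappa]$ has mass $q_\kappa-q\le1-q$, and $q_\kappa\ge\frac12$. Integration by parts gives

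$$g=q+v,\qquad v=\int_a^\kappa F\,dq_t,\qquad0\le v\le2\varepsilon(1-q)\le\frac\theta{16}.$$

Thus $g\le(a+2\varepsilon\xi)/(a+\xi)$. For $\xi\le1$,

$$(a+2\varepsilon\xi)(1+\bar\nu^2\xi^2)\le a+(1+\bar\nu^2)(a+2\varepsilon)\xi=a+\tfrac58\xi,$$

which proves (13).

Next, $\ell=\mathbb E[q_t(1-q_t)]-\gamma g$, so

$$\ell=(1-F(a))\,q(1-q)-\gamma q+\int_a^\kappa(-tF'-\gamma F)\,dq_t.$$

With $y=(a/t)^\gamma$ we have $F\le2\varepsilon y$ and $\varepsilon\le\frac1{32}$. Therefore

$$-tF'-\gamma F=\gamma\varepsilon\,(y^2+p(\kappa))\ge8\gamma F^2+d.$$

The Cauchy–Schwarz inequality gives $\int_a^\kappa F^2\,dq_t\ge v^2$. Since $F(a)\le\theta/16$, it follows that

$$\ell\ge\tfrac{15}{16}\theta q(1-q)-\gamma q^2+8\gamma v^2+d(q_\kappa-q).\tag{15}$$

Using $g_2\ge q^2$ and $q_\kappa\ge\frac12$, we obtain

$$\theta g=g_2+\ell\ge(\tfrac{15}{16}\theta-d)q+\tfrac d2\ge\tfrac d2.$$

This is the first inequality in (14).

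Dropping the last two terms of (15), which are nonnegative, gives

$$g_2=\theta g-\ell\le q^2+\theta(q/16+v).$$

As $g\ge q$ and $v\le\theta/16$, we deduce

$$\frac{cg(2g^2-g_2)}\gamma\ge\frac{4q^3}\theta-4(q+v)\Big(\frac q{16}+v\Big)\ge\frac{4q^3}\theta-\frac{q^2}4-\frac{17}{64}\theta q-4v^2.$$

Also, (15) together with $\gamma\le1$, $\theta\le1$ and $d/\gamma\le\theta/32$ gives

$$\frac\ell\gamma\ge\frac{58}{64}\theta q-2q^2+8v^2+\frac d{2\gamma}.$$

Add these two estimates. The arithmetic-geometric mean inequality gives $\frac{41}{64}\theta q+4q^3/\theta\ge3q^2$, and hence

$$\frac{\ell+cg(2g^2-g_2)}\gamma\ge\frac34q^2+4v^2+\frac d{2\gamma}\ge\frac{g^2}2+\frac d{2\gamma}.$$

This completes the proof of (14).

*Step 2: the Lyapunov matrix.* Put

$$B=I+iS,\qquad Q=t(tI+X)^{-1},\qquad G=\mathbb EQ=g(X),\qquad G_2=\mathbb EQ^2=g_2(X).$$

Then $Z_t=I-QB$. Define $\mathcal D(H)=H-\mathbb E[Z_t^*HZ_t]$. The matrices $Q$ and $G$ commute, $B+B^*=2I$, and $B^*B=I+S^2$. Therefore

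$$\mathcal D(G^{-1})=2I-B^*G_2G^{-1}B=\theta(\bar\nu^2I-S^2)+B^*\ell(X)G^{-1}B.\tag{16}$$

The function $\ell$ is negative near $\xi=0$, so a second term is needed. Matrix inversion reverses the Loewner order, and $X\succeq S/\bar\nu$. Hence $G\preceq g(S/\bar\nu)$. By (13),

$$B^*GB\preceq(I+S^2)\,g(S/\bar\nu)\preceq I.\tag{17}$$

From $BZ_t=(I-BQ)B$ and (17) we obtain

$$\mathcal D(B^*GB)=B^*\big(2G^2-\mathbb E[QB^*GBQ]\big)B\succeq B^*(2G^2-G_2)B.\tag{18}$$

Now set $H=G^{-1}+cB^*GB$. Combining (16), (18) and the second inequality of (14), divided by $g$, gives

$$\mathcal D(H)\succeq\theta(\bar\nu^2I-S^2)+\frac d2B^*G^{-1}B+\frac\gamma2B^*GB.\tag{19}$$

*Step 3: contraction.* Let $R=\bar\nu I-S$. Then $R^2\preceq\bar\nu^2I-S^2$ and $(1+i\bar\nu)I=B+iR$. The latter identity implies

$$(1+\bar\nu^2)G^{-1}\preceq2B^*G^{-1}B+2RG^{-1}R.$$

Multiply by $d/4$ and use $\frac d2G^{-1}\preceq\theta I$, which follows from (14). This gives

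$$\frac d{2\theta}G^{-1}\preceq\frac d2B^*G^{-1}B+\theta(\bar\nu^2I-S^2).$$

Consequently, (19) yields

$$\mathcal D(H)\succeq\frac d{2\theta}G^{-1}+\frac\gamma2B^*GB\succeq\delta H.$$

The last step uses $d/(2\theta)=\frac\gamma{64}(a/\kappa)^\gamma\ge\delta$, which holds because $a^\gamma\ge a$, and $\gamma/2=c\theta/8\ge c\delta$.

Since $t_k$ is independent of $z^{(k)}$, we conclude that

$$\mathbb E\|z^{(k+1)}\|_H^2\le(1-\delta)\,\mathbb E\|z^{(k)}\|_H^2.$$

By $q\le g\le1$ and (17), we have $I\preceq H\preceq(1+\kappa/a+c)I\preceq(8\kappa/\theta)I$. This proves (12). Finally, (6) and $t_k\ge a$ show that $\sum_k\mathbb E\|e^{(k)}\|_2^2<\infty$, which gives both convergence statements. □

**Remark 3** Each step of Algorithm 2 needs the same two kinds of real positive definite solves as (2). The second coefficient matrix is $maV+T$ with probability at least $15/16$. Otherwise a new matrix occurs. Our costs count steps and do not include factorizations.

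## 4 Comparison of the parameter strategies

Let the parameters $\alpha_k$ be independent, with a common distribution $P$ on $(0,\infty)$. A point mass corresponds to Algorithm 1. Define

$$r(P;W,T,V)=\limsup_{k\to\infty}\big(\mathbb E\|Z_{\alpha_{k-1}}\cdots Z_{\alpha_0}\|_2^2\big)^{1/k},\qquad r_*=\inf_P\ \sup_{W,T,V}\ r(P;W,T,V).$$

The supremum runs over all triples as in Theorem 1, of any order, with prescribed $\lambda_{\min}$, $\mu_{\max}$ and $\nu$.

**Theorem 3** *For all $\nu>0$ and $\kappa\ge1$,*

$$\frac\Gamma4\le\frac1{1-r_*}\le4000\,\Gamma,\qquad\Gamma=(1+\nu^2)\Big(1+\int_1^\kappa\xi^{\gamma_\nu-1}\,d\xi\Big).$$

*The upper bound is achieved by Algorithm 2 or by the fixed parameter $\alpha_*$.*

*Proof* Denote the integral by $J$, so that $\kappa^{\gamma_\nu}=1+\gamma_\nu J$.

For the lower bound, fix $P$ and suppose that $r\le1-\Delta$ for all triples, with $\Delta>0$. Define $g$ and $g_2$ as in Section 3, now with $t=\alpha/m$ and $\alpha\sim P$. The triples (8) and identity (11) give

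$$2g(\xi)-(1+\nu^2)g_2(\xi)\ge\Delta,\qquad1\le\xi\le\kappa.\tag{20}$$

In particular, $g(\kappa)\ge\Delta/2$. Since $g_2\ge g^2$, we also have $g(1)\le2/(1+\nu^2)$.

Differentiation under the expectation gives $g_2=g+\xi g'$. Thus (20) is equivalent to

$$-(1+\nu^2)\,(\xi^{\gamma_\nu}g)'\ge\Delta\,\xi^{\gamma_\nu-1}.$$

Integrating over $[1,\kappa]$, we find

$$2\ge(1+\nu^2)g(1)\ge\Delta\Big[\frac{1+\nu^2}2\,\kappa^{\gamma_\nu}+J\Big]=\frac{\Delta\Gamma}2.$$

Hence $\Delta\le4/\Gamma$.

For the upper bound, put $\Lambda=2+\ln\kappa$. From $J=\int_0^{\ln\kappa}e^{\gamma_\nu s}\,ds$ we get $J\ge e^{-1}\min\{\ln\kappa,1/|\gamma_\nu|\}$, with $1/0=\infty$. Therefore

$$\min\{\Lambda,1/|\gamma_\nu|\}\le e(1+J).\tag{21}$$

Applying the contraction in Theorem 2 to each coordinate vector shows that Algorithm 2 has $r\le1-\delta$. We use (21) in each of three cases.

- If $\gamma_\nu\ge1/\Lambda$, take $\gamma=\gamma_\nu$. Then $1/\delta=128(1+\nu^2)(J+1/\gamma_\nu)\le128(1+e)\Gamma$.
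- If $|\gamma_\nu|<1/\Lambda$, take $\gamma=1/\Lambda\le\frac12$. Then $1/\delta\le512e\Lambda\le512e^2\Gamma$.
- If $\gamma_\nu\le-1/\Lambda$, then $\nu<1$. By Remark 1, the cost of $\alpha_*$ is at most $1/(1-\nu^2)\le1/|\gamma_\nu|\le e\Gamma$.

All three constants are less than $4000$. □

The next theorem covers arbitrary parameter sequences, including cyclic and adaptive ones.

**Theorem 4** *Let $\nu\ge1$ and $\kappa>1$. If $\nu=1$, put $\eta=\pi^2/(8\ln\kappa)$. If $\nu>1$, let $\beta$ be the root in $(0,1)$ of $\nu^\beta\cos(\pi\beta/2)=1$, and put $\eta=\ln\nu/(\kappa^\beta-1)$. There are a triple (8) and an initial guess such that every sequence of positive parameters in (2) gives*

$$\|e^{(k)}\|_T\ge n^{-1/2}e^{-2\eta k}\|e^{(0)}\|_T\qquad(k\ge0).$$

*For $\nu>1$, the exponent satisfies $\beta\ge8\gamma_\nu/\pi^2$.*

*Proof* We first find a probability measure $\omega$ on $[1,\kappa]$ such that

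$$\int\ln f(t/\xi)\,d\omega(\xi)\ge-\eta\qquad\text{for all }t>0.\tag{22}$$

For $\nu=1$ we have $\ln f\le0$ and $f(s)=f(1/s)$. Moreover,

$$\int_0^\infty\ln f(s)\,\frac{ds}s=2\Big(\frac{\pi^2}{48}-\frac{\pi^2}{12}\Big)=-\frac{\pi^2}8.$$

So $d\omega=d\xi/(\xi\ln\kappa)$ satisfies (22).

For $\nu>1$, the function $\phi(s)=s\ln\nu+\ln\cos(\pi s/2)$ is strictly concave on $[0,1)$. It has $\phi(0)=0<\phi'(0)$ and tends to $-\infty$ as $s\to1$. Thus $\beta$ exists and is unique. The identity $\int_0^\infty\ln(1+s)s^{-\beta-1}ds=\pi/(\beta\sin\pi\beta)$, applied also with $\beta/2$, gives

$$\int_0^\infty\ln f(t/\xi)\,\xi^{\beta-1}d\xi=\frac{\pi t^\beta\,[\nu^\beta\cos(\pi\beta/2)-1]}{\beta\sin\pi\beta}=0.$$

The integrand changes sign once, from positive to negative, so its integral over $[\kappa,\infty)$ is nonpositive. Since $f\le\nu$, its integral over $(0,1]$ is at most $(\ln\nu)/\beta$. Hence $d\omega=\beta\xi^{\beta-1}d\xi/(\kappa^\beta-1)$ satisfies (22).

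Choose the points in (8) so that consecutive values of $\ln\xi_j$ differ by at most $\eta$, and take $z^{(0)}=(1,\dots,1)^T$. For any parameters and any $k$, (22) provides a point $\xi\in[1,\kappa]$ with

$$\sum_{l<k}\ln f\big(\alpha_l/(m\xi)\big)\ge-\eta k.$$

Since $|sf'(s)/f(s)|\le1$, moving $\xi$ to a neighbouring $\xi_j$ decreases this sum by at most $\eta k$. One component of $z^{(k)}$ therefore has modulus at least $e^{-2\eta k}$, as required.

Finally, let $s=8\gamma_\nu/\pi^2$. The identity $\ln\nu=\operatorname{artanh}\gamma_\nu$ and the product formula for the cosine give

$$s\ln\nu=\sum_{j\ge1}\frac{(\pi^2/8)^{2j-1}}{2j-1}\,s^{2j},\qquad-\ln\cos\frac{\pi s}2=\sum_{j\ge1}\frac{s^{2j}}j\sum_{l\ge1}\frac1{(2l-1)^{2j}}\le\frac{\pi^2}8\sum_{j\ge1}\frac{s^{2j}}j.$$

For every $j\ge1$ we have $(\pi^2/8)^{2j-2}\ge2-1/j$. Termwise comparison gives $\phi(s)\ge0$, and so $s\le\beta$. □

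**Remark 4** For $\nu=1$, the order $\ln\kappa$ is therefore optimal among all parameter sequences. For $\nu>1$, no sequence removes the polynomial dependence on $\kappa$. In that case Theorem 4 leaves a gap: sequences that are not i.i.d. might lower the exponent $\gamma_\nu$, though not below $0.81\gamma_\nu$.

**Remark 5** On (8) with $n=2$, the PMHSS iteration matrix has eigenvalues of modulus

$$\frac{\sqrt{\alpha^2+\lambda^2}}{\alpha+\lambda}\cdot\frac{\sqrt{\alpha^2+\nu^2\lambda^2}}{\alpha+\nu\lambda},\qquad\lambda\in\{\lambda_{\min},\kappa\lambda_{\min}\}.$$

One of the two ratios $\alpha/\lambda$ lies outside $(\kappa^{-1/2},\kappa^{1/2})$. For fixed $\nu$, PMHSS with any fixed parameter thus has worst-case cost of order at least $\kappa^{1/2}$. For $\nu<\sqrt3$ and large $\kappa$, Algorithm 2 with a suitable $\gamma<\frac12$ has a smaller worst-case cost. The criterion of [9, Theorem 2] would select PMHSS on these triples.

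## 5 A model problem

We evaluate the bounds on [9, Example 1] with $V=I$. The experiments in [9] use $V=W$, for which $\kappa=1$. The figures below come from the formulas and are not measured iteration counts.

Let $K$ be the five-point negative Laplacian on the unit square with mesh size $h$. Before scaling by $h^2$, the matrices are $W=K-I$ and $T=10I+c_0K$, where $c_0$ is the damping coefficient. The extreme eigenvalues of $K$ are

$$k_1=8h^{-2}\sin^2(\pi h/2),\qquad k_n=8h^{-2}-k_1.$$

Hence

$$\lambda_{\min}=k_1-1,\qquad m=10+c_0k_1,\qquad\mu_{\max}=10+c_0k_n,\qquad\nu=\frac m{k_1-1}.$$

**Table 1** Bounds for $h=1/65$

| $c_0$ | $\nu$ | $\kappa$ | Range of $\alpha$ from (3) | Range from Theorem 1 | Cost from (3) | Cost from Corollary 1 |
|---|---|---|---|---|---|---|
| $0.1$ | $0.639$ | $283$ | $\alpha<0.207$ | all $\alpha>0$ | $3.27\times10^4$ | $1.68$ |
| $1$ | $1.587$ | $1136$ | $\alpha<0.0208$ | $\alpha<39.15$ | $3.25\times10^6$ | $435$ |

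The ranges from Theorem 1 are exact here, because the lowest eigenvector of $K$ yields an eigenvalue of modulus $f(\alpha/m)$.

For $c_0=1$ and $h\to0$, we have $\kappa\asymp h^{-2}$ and $\gamma_\nu\to0.4315\ldots$. The cost bound is $O(h^{-4})$ from (3), $O(h^{-2})$ from Corollary 1, and $O(h^{-0.87})$ from Theorem 2. The MHSS bound of [2] is $O(h^{-1})$. The constant in Theorem 2 has not been optimized, so its advantage is asymptotic and is not visible at $h=1/65$.

## 6 Conclusions

For every symmetric positive definite $V$, the LPMHSS method converges for all parameters exactly when $T\preceq W$. Its worst-case spectral radius for given $\lambda_{\min}$, $\mu_{\max}$ and $\nu$ is $\tau(\alpha)$, which is strictly below the bound of [9] whenever $\kappa>1$.

Random parameters reduce the worst-case mean-square cost to order $\ln\kappa$ for $\nu=1$ and to order $\kappa^{(\nu^2-1)/(\nu^2+1)}$ for fixed $\nu>1$, without any commutativity assumption. These orders are optimal among i.i.d. parameters, and the first is optimal among all parameter sequences. The exact exponent for arbitrary sequences when $\nu>1$ remains open.
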